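# THE PRICE OF NOT STORING THE ACTOR: SHARP ERROR FLOORS FOR APPROXIMATE POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate policy iteration can be run without storing a policy, by computing action probabilities directly from the last $k$ critics. We determine what this costs. Suppose there are $A$ actions, the discount factor is $\gamma$, and the critic error is $\epsilon$. Among approximately greedy update rules, the smallest possible worst-case error floor is $(2+o(1))(1-1/A)\,\epsilon/(k(1-\gamma)^2)$ as $\gamma\to1$. With two actions, natural policy gradient truncated to $k$ critics obeys a lower bound of the same order, up to a factor $\log k$, for all stepsizes and all $k$. For $k=1$ we find the exact asymptotic floor of every rule, and we show that the optimal constant is unchanged even if the rule is an arbitrary function tuned to $\gamma$ and $\epsilon$. In particular, Boltzmann policy iteration with an *exact* critic can cycle forever among policies whose error exceeds that of its fixed points by a factor of order $1/(1-\gamma)$. Hence both error terms in the actor bound of Chen and Maguluri (2022) have the optimal dependence on the horizon.

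## 1 Introduction

Policy-based reinforcement learning (RL) alternates between a critic, which estimates the $Q$-function of the current policy, and an actor, which turns the estimate into a new policy. Chen and Maguluri (2022) analyze a general actor $\pi_{t+1}=G(Q_t,\pi_t)$ as a form of approximate policy iteration (API). For the Boltzmann update with inverse temperature $\beta$ and critic error $\epsilon$, their bound leaves the error floor
$$\frac{2\gamma\epsilon}{(1-\gamma)^2}+\frac{2\gamma^2\log A}{\beta(1-\gamma)^2}.\tag{1}$$

They also point out a practical difference between their update rules. Natural policy gradient needs the previous policy, and hence a parametrized actor. The Boltzmann and $\epsilon$-greedy updates need only the critic.

This raises the question of how far (1) can be improved without an actor. The classical examples in which API loses $\epsilon/(1-\gamma)^2$ exploit the discontinuity of the greedy step. One might therefore hope that a well-designed soft step, perhaps using a few older critics, achieves the floor $\mathcal O(\epsilon/(1-\gamma))$ of methods that store a policy. We show that it cannot. Our contributions are as follows.

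*A Sharp Trade-Off Between Memory and Accuracy.* For approximately greedy rules, storing $k$ critics divides the optimal floor by exactly $k$ as $\gamma\to1$. The exponent of the horizon does not change (Theorem 1).

*A Lower Bound for Truncated Natural Policy Gradient.* This rule is not approximately greedy, but it needs a window of nearly the length of the horizon to reach the floor $\mathcal O(\epsilon/(1-\gamma))$ (Theorem 2).

*The Exact Floor of Every Memoryless Rule.* For $k=1$, the standard API bound is asymptotically attained by every rule, with no continuity, monotonicity or symmetry assumption (Theorem 3). In particular, the second term of (1) is tight up to an absolute constant even when the critic is exact (Corollary 1).

### 1.1 Related Literature

**Approximate Policy Iteration.** The $(1-\gamma)^{-2}$ bound, and an example attaining it, are in Bertsekas and Tsitsiklis (1996, Section 6.2). Russo (2020) gives an example of period two under state aggregation. Both examples concern the greedy rule. We borrow from them the idea of a chain of states, each lured in turn to an exit that then loses value. Johnson et al. (2023) prove a lower bound on the convergence rate of exact policy mirror descent, and Nanda and Chen (2026) obtain geometric rates without adaptive stepsizes. Our results concern the floor instead of the rate.

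**Memory.** Conservative policy iteration (Kakade and Langford, 2002) and confident API (Weisz et al., 2022) save a factor of the horizon by keeping the previous policy. Our upper bound restarts the confident update of Weisz et al. at staggered times. Scherrer and Lesner (2012) obtain a floor of order $\epsilon/((1-\gamma)(1-\gamma^k))$ by evaluating non-stationary policies of period $k$; see also Scherrer (2014). Davey et al. (2025) prove upper bounds for mirror descent truncated to finitely many entropy-regularized critics. These works analyze particular algorithms. We know of no earlier lower bound for a general class of rules with a window of $k$ critics.

**Soft Updates.** Perkins and Precup (2002) prove convergence when the update has a small enough Lipschitz constant. Asadi and Littman (2017) show that the Boltzmann operator can have several fixed points. Pan et al. (2020) show that Boltzmann *value* iteration has error at most $\log A/(\beta(1-\gamma))$. Corollary 1 shows that *policy* iteration has no such guarantee.

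### 1.2 Background on Reinforcement Learning

We consider finite discounted Markov decision processes (MDPs) with action set $\mathcal A=\{1,\dots,A\}$, where $A\ge2$. Rewards are real numbers unless a range is specified. We write $Q^\pi,V^\pi,Q^*,V^*$ for the usual unregularized value functions, and $Q(s)\in\mathbb R^A$ for the vector $Q(s,\cdot)$.

The norm $\|\cdot\|$ is the sup norm, and $\operatorname{sp}(q)=\max_a q(a)-\min_a q(a)$. The letter $C$ denotes an absolute constant. Throughout,
$$H=\frac1{1-\gamma},\qquad \epsilon_A=2\Big(1-\frac1A\Big)\epsilon .$$

## 2 Policy Improvement from a Window of Critics

### 2.1 Policy Update Rules

A *rule with window $k$* is any function $G$ from $(\mathbb R^A)^k$ to distributions on $\mathcal A$. It is *memoryless* if $k=1$.

> **Algorithm 1 (API without an actor).** The input is a policy $\pi_0$ and initial critics $Q_{-1},\dots,Q_{1-k}$. For $t=0,1,\dots$:
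> 1. The critic returns $Q_t$ with $\|Q_t-Q^{\pi_t}\|\le\epsilon$.
> 2. Set $\pi_{t+1}(s)=G(Q_t(s),\dots,Q_{t-k+1}(s))$ for every state $s$.

**Definition 1.** The *floor* $F(G,\epsilon,\gamma)$ is the supremum of $\limsup_t\|Q^*-Q^{\pi_t}\|$ over finite MDPs, inputs and admissible critics. The *defect* of $G$ is
$$\Delta_\epsilon(G)=\sup_{q,\,q_2,\dots,q_k,\ \|e\|\le\epsilon}\Big\{\max_aq(a)-\langle G(q+e,q_2,\dots,q_k),q\rangle\Big\}.$$
A rule is *approximately greedy* if its defect is finite.

The defect bounds the loss against an exact greedy step. This loss is what the stepsize conditions of Chen and Maguluri control. We will use the following rules.

**Truncated Natural Policy Gradient.** Given $\beta_1,\dots,\beta_k\ge0$, let
$$\pi_{t+1}(a|s)\propto\exp\Big(\sum_{j=1}^k\beta_jQ_{t+1-j}(s,a)\Big).$$
For $k=1$ this is the Boltzmann update.

**Sparsemax.** Let $S(x)$ maximize $\langle p,x\rangle-\epsilon\|p\|_2^2$ over distributions $p$ (Martins and Astudillo, 2016).

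**Staggered Confident Update.** Let $K(p,x)=p$ if $\max_a x(a)-\langle p,x\rangle\le2\epsilon$. Otherwise let $K(p,x)$ be the point mass on the first maximizer of $x$. At each state $s$, put
$$p_{j,j}=S(Q_j(s)),\qquad p_{j,t}=K(p_{j,t-1},Q_t(s))\ \ (t>j),\qquad \pi_{t+1}(s)=\frac1k\sum_{j=t-k+1}^tp_{j,t}.$$
This defines a rule $G_k$ with window $k$, and $G_1=S$.

### 2.2 Analysis of the Error Floor

We first record a form of the standard upper bound. It is proved in Appendix A.1.

**Lemma 1.** *Let $\alpha,\alpha'\ge0$. Suppose that for all $s$ and $t\ge1$,*
$$\max_aQ^{\pi_t}(s,a)-\langle\pi_{t+1}(s),Q^{\pi_t}(s)\rangle\le\alpha,\qquad\langle\pi_t(s)-\pi_{t+1}(s),Q^{\pi_t}(s)\rangle\le\alpha'.$$
*Then $\limsup_t\|Q^*-Q^{\pi_t}\|\le\gamma H\alpha+\gamma^2H^2\alpha'$. In particular, $F(G,\epsilon,\gamma)\le\gamma\Delta_\epsilon(G)H^2$.*

**Theorem 1.** *Let $\epsilon>0$ and $k\ge1$.*

*(1) Every rule $G$ with window $k$ and defect $\Delta=\Delta_\epsilon(G)<\infty$ satisfies*
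$$F(G,\epsilon,\gamma)\ \ge\ \bigg(1-C\Big(\frac{k^5\Delta^3}{\epsilon^3H}\Big)^{1/6}\bigg)\frac{\epsilon_AH^2}{k}.$$
*This holds even if the error $Q_t-Q^{\pi_t}$ is required to be constant in $t$.*

*(2) The rule $G_k$ has defect at most $4\epsilon$, and $F(G_k,\epsilon,\gamma)\le\epsilon_AH^2/k+4\epsilon H$.*

For fixed $k$, the best achievable limit of $(1-\gamma)^2F$ over approximately greedy rules is therefore exactly $\epsilon_A/k$. Among rules of defect $\mathcal O(\epsilon)$, the two bounds continue to match while $k=o(H^{1/5})$.

A rule that averages old critics can have infinite defect. The next theorem treats the main example, for every window length.

**Theorem 2.** *Let $A=2$, $\gamma\ge3/4$ and $\epsilon>0$. For every $k$ and all $\beta_1,\dots,\beta_k\ge0$, truncated natural policy gradient satisfies*
$$F(G,\epsilon,\gamma)\ge\frac{\epsilon H^2}{250\,k\log(24k)}.$$

A floor of order $\epsilon H$ thus requires $k=\Omega(H/\log H)$.

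### 2.3 Proof Sketch of Theorem 1

The MDP has two parts. In a *trap*, the best action is obvious for a while, and then the critic error makes all actions look tied. Within $k$ iterations the rule forgets which action was best. The value of the trap can therefore be made to fall by about $\epsilon_AH/k$ in one iteration.

In a *ring*, each state either moves on or exits to a trap. The exit looks best just before the trap falls. The optimal policy never exits, and it gains about $\epsilon_AH/k$ at each of $H$ steps.

The ring values oscillate in a sawtooth pattern, which we feed back to reset the traps. Since $G$ may be discontinuous, an approximate cycle is not enough. We prescribe the periodic $Q$-functions first, and then use the sawtooth to solve for transitions that realize them exactly.

## 3 Memoryless Policy Improvement

For $k=1$, no assumption on the rule is needed.

**Theorem 3.** *(1) For every memoryless rule $G$ and every $\epsilon\ge0$,*
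$$\lim_{\gamma\to1}(1-\gamma)^2F(G,\epsilon,\gamma)=\Delta_\epsilon(G)\in[0,\infty].$$

*(2) Let $0<\epsilon\le H^{-13}$, and let $G$ be any memoryless rule, possibly depending on $\gamma$ and $\epsilon$. There are an MDP with rewards in $[0,1]$ and a vector $e\in\{-\epsilon,\epsilon\}^A$ with the following property. If $\pi_0$ is uniform and $Q_t(s)=Q^{\pi_t}(s)+e$ for all $s$ and $t$, then*
$$\liminf_t\|Q^*-Q^{\pi_t}\|\ge(1-CH^{-1/15})\,\epsilon_AH^2 .$$

Sparsemax has defect at most $\epsilon_A$ (Section 4.2), so by Lemma 1 the constant in part (2) is optimal. The greedy rule has defect $2\epsilon$. Softening the greedy step can thus improve the floor by the factor $1-1/A$, and by no more.

**Corollary 1.** *Let $L>0$ solve $Le^L=(A-1)/e$, so that $L=\Theta(\log A)$. For every $\beta>0$, there is an MDP on which the Boltzmann update, with an exact critic and uniform $\pi_0$, satisfies*
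$$\|Q^*-Q^{\pi_t}\|\ge(1-CH^{-1/15})\,LH^2/\beta\qquad\text{for all }t\ge1 .$$
*The rewards can be taken in $[0,1]$ if $\beta\ge2LH^{11}$. On every MDP, the limiting error is at most $\gamma LH^2/\beta$, and every fixed point has error at most $\gamma LH/\beta$.*

We have not optimized the lower-order terms, and the sharp constants are reached only at very long horizons. The phenomenon itself appears much earlier, as the following example shows. It is verified in Appendix A.3.

**Example 1.** Let $\gamma\ge0.99$ and $\beta\ge H$. There is an MDP with four states, $100$ actions and rewards in $[0,1]$ on which exact Boltzmann policy iteration, suitably initialized, has error at least $H^2/(4\beta)$ at every iteration.

## 4 Proof of the Main Results

We describe transitions by *weights*, which are transition probabilities multiplied by $\gamma$. The weights of a state-action pair sum to $\gamma$. Any unassigned weight goes to an absorbing state $\bot$ with reward zero. For a periodic sequence $f$, write $\nabla f_\tau=f_\tau-f_{\tau+1}$.

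### 4.1 The Ring Construction

Fix $0<\delta\le1/100$ and an integer $P$ with $3\le P\le\delta^2H/2$. Put $\kappa=\delta/H$ and $\eta=(1+2\delta)/H$. Phases $\tau$ are taken modulo $P$. The following lemma is proved in Appendix A.2.

**Lemma 2.** *Suppose that $\nabla w_\tau\ge H/2$ for all $\tau\ne1$. Let $c>0$, and suppose that $\nabla f_\tau\le cH/4$ for all $\tau$. Then there are $r\in\mathbb R$ and $p_j\ge c/(2P)$, $j\in\mathbb Z_P$, such that $\sum_jp_j=c$ and $f_\tau=r+\sum_jp_jw_{\tau+j}$ for all $\tau$.*

**Definition 2.** Consider a finite set $X$, weights $W(x,a,x')\ge0$ within $X$, errors $e(x)\in[-\epsilon,\epsilon]^A$, and vectors $q_\tau(x)\in\mathbb R^A$. Put
$$v_\tau(x)=\big\langle G\big(q_{\tau-1}(x)+e(x),\dots,q_{\tau-k}(x)+e(x)\big),\,q_\tau(x)\big\rangle,$$
and let $v_\tau$ be the average of $v_\tau(x)$ over $X$. These data form a *trap* if the following hold.

- **(T1)** For every $(x,a)$, the number $c(x,a)=\gamma-\kappa-\sum_{x'}W(x,a,x')$ is at least $\kappa$. Moreover, the residual $f_\tau(x,a)=q_\tau(x,a)-\sum_{x'}W(x,a,x')v_\tau(x')$ satisfies $\nabla f_\tau(x,a)\le c(x,a)H/4$ for all $\tau$.
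- **(T2)** We have $(1-4\delta)H\le v_0-v_1\le H$. Moreover, $v_{-j}\le v_0+jH/4$ for $1\le j<P$, and $|v_\tau-v_1|\le PH$ for all $\tau$.

**Condition 1.** Suppose all arguments of $G$ have norm at most $H^2$, and the first takes exactly two values, at least $\delta H$ apart. Then $G$ gives total probability at most $\delta/(16P^2)$ to the actions with the lower value.

**Proposition 1.** *If $G$ has a trap and satisfies Condition 1, then Algorithm 1 has a periodic run on some MDP such that $Q_t-Q^{\pi_t}$ is constant in $t$ and $\|Q^*-Q^{\pi_t}\|\ge(1-11\delta)H^2$ for all $t$.*

*Proof.* The states are $\bot$, copies $X_i$ of $X$, and ring states $y_i$, for $i\in\mathbb Z_P$. At time $t$, the states with index $i$ are in phase $t-i$. At a ring state, action 1 is called *move* and every other action is called *exit*. The critic error is $e(x)$ on each copy of $X$ and zero elsewhere.

**Step One: Prescribing the $Q$-functions.** Put
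$$\sigma=\delta/P,\qquad\omega=\gamma-\kappa-\sigma,\qquad D=(1-6\delta)H,\qquad E=D/(1-\omega).$$
The bound on $P$ gives $\kappa\le\sigma\le1-\omega\le(1+\delta)\sigma$. Hence $\omega\ge1-\delta$ and $\omega^P\ge1-2\delta$.

Define $\bar w_{1-j}=-\omega^jE$ for $0\le j<P$. In phase $\tau$, we prescribe the $Q$-values $q_\tau(x)$ in the traps. For move and exit, respectively, we prescribe
$$m_\tau=\omega\bar w_{\tau+1},\qquad b_\tau=-E+\omega(v_\tau-v_1).$$
These have absolute value at most $E+PH\le H^2/2$, and $|m_\tau-b_\tau|\le2PH$. By (T2),
$$b_0-m_0=\omega(v_0-v_1)-D\ge\delta H.$$
For $1\le j<P$, we have $m_{-j}+E=(1+\omega+\dots+\omega^j)D$, so
$$m_{-j}-b_{-j}\ge\tfrac78(j+1)H-\big(1+\tfrac j4\big)H\ge H/2.\tag{2}$$
Thus exit looks best in phase $0$, and move looks best in every other phase.

Apply $G$ to the prescribed vectors of phases $\tau-1,\dots,\tau-k$. Let $w_\tau$ be the average of $m_\tau$ and $b_\tau$ under the resulting distribution. Since $b_1=\bar w_1$ and $m_\tau=\bar w_\tau$ for $\tau\neq1$, Condition 1 gives
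$$|w_\tau-\bar w_\tau|\le\rho:=\sigma H/8 .$$
In particular, $\nabla w_\tau\ge\omega^PD-2\rho\ge H/2$ for $\tau\ne1$, as Lemma 2 requires.

**Step Two: Solving for the MDP.** We first assign the following weights.

- A trap pair uses the weights $W$ inside its own copy. Its residual is $f_\tau(x,a)$, and we take $c=c(x,a)$.
- Move at $y_i$ has weight $\omega$ on $y_{i-1}$. Its residual is $\omega(\bar w_{\tau+1}-w_{\tau+1})$, and we take $c=\sigma$.
- Exit at $y_i$ spreads weight $\omega$ uniformly over $X_i$. Its residual $b_\tau-\omega v_\tau$ is constant, and we take $c=\sigma$.

Each residual satisfies the hypothesis of Lemma 2. Give the pair the resulting reward $r$, and add weight $p_j$ on $y_{i-j}$ for each $j$. Every such pair now has weight $\kappa$ on $\bot$ and weight at least $\kappa/(2P)$ on each ring state.

By construction, the table prescribed at time $t$ solves the Bellman equation of the policy that $G$ produces from the preceding critics. That equation has a unique solution. The prescribed sequence is therefore a run of Algorithm 1.

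**Step Three: Bounding the error.** Let $r$ be the reward of move. Its Bellman equation in phase $0$ gives
$$r=\omega(\bar w_1-w_1)-\sum_jp_jw_j\ \ge\ (1-2\delta)\sigma E-2\rho\ \ge\ (1-10\delta)H .$$
Move has total weight $\gamma-\kappa$ on the ring, and its remaining weight is on $\bot$. Always moving therefore earns $rH/(1+\delta)\ge(1-11\delta)H^2$. On the other hand, $Q^{\pi_t}(y_i,\text{move})=m_{t-i}\le0$. ∎

### 4.2 Proof of Theorem 1

**Part (1).** Choose an action to which $G(0,\dots,0)$ gives probability at most $1/A$. Let $q$ equal $\epsilon$ at that action and $-\epsilon$ elsewhere, and let $e=-q$. This shows that
$$\Delta_\epsilon(G)\ge\epsilon_A.\tag{3}$$

Put $\delta=10\,(k^5\Delta^3/(\epsilon^3H))^{1/6}$. We may assume $\delta\le1/100$, since otherwise the claim is trivial with $C=1000$. Rescale the rewards and the rule so that $\epsilon_A=k$. Then $k\le2\epsilon\le2k$. Set
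$$\Lambda=\Delta+1\le2k\Delta/\epsilon,\qquad P=2\lceil32k\Lambda/\delta^2\rceil\le66k\Lambda/\delta^2.$$
The choice of $\delta$ gives $16\Lambda P^2\le\delta^2H$. This implies the bound on $P$ required in Section 4.1. It also implies Condition 1, because the probability there is at most $\Lambda/(\delta H)$. It remains to build a trap.

*The gaps.* Let $X=\mathcal A$ and $W(x,a,x')=(1-\eta)/A$, so that $c(x,a)=\kappa$. Let $e(x,a)=-\epsilon$ if $a=x$, and $e(x,a)=\epsilon$ otherwise. For $0\le\tau<P$, put
$$q_\tau(x,a)=h_\tau-\lambda_\tau\mathbf 1\{a\ne x\},\qquad\lambda_\tau=2\epsilon+(\tau-k)^+\delta/8,$$
where the levels $h_\tau$ are chosen below.

Let $u_\tau$ be the probability of an action $a\ne x$ in phase $\tau$, averaged over $x$. Put $n_\tau=\lambda_\tau u_\tau$. Whatever the levels are, three facts hold.

- We have $0\le n_\tau\le\Lambda$, because $\lambda_{\tau-1}u_\tau\le\Delta$ and $\lambda_\tau\le\lambda_{\tau-1}+1$.
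- We have $n_0\le2\epsilon\Lambda/\lambda_{P-1}\le\delta$, because $\lambda_{P-1}\ge P\delta/16\ge4k\Lambda/\delta$.
- We have $n_k=k$. Indeed, in phases $0,\dots,k-1$ the critic reports $(h_\tau-\epsilon)\mathbf 1$ at every $x$. All states of $X$ then use the same distribution in phase $k$, so $u_k=1-1/A$.

Hence there is a first $J\in\{0,\dots,k-1\}$ with $n_{J+1}-n_J\ge1-\delta$. Writing $\phi_\tau=\eta h_\tau+(1-\eta)n_\tau$, we have
$$f_\tau(x,a)=\phi_\tau-\lambda_\tau\mathbf 1\{a\ne x\},\qquad v_\tau=h_\tau-n_\tau=(\phi_\tau-n_\tau)/\eta .$$

*The levels.* First set $h_{P-j}=-j\Lambda/\eta$ for $0\le j\le k$, so that $h_0=0$. Now let $\tau=0,\dots,P-k-2$ in turn. The number $n_{\tau+1}$ depends only on levels already chosen, and so does the event $\tau=J$. We may therefore define $h_{\tau+1}$ through
$$\phi_{\tau+1}=\begin{cases}\phi_\tau+(n_{\tau+1}-n_\tau)^+-(1-\delta)\mathbf 1\{\tau=J\},&\tau<k,\\ \max\{\phi_\tau-\delta/8,\,-k\Lambda\},&\tau\ge k.\end{cases}$$

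*Verification of (T1).* On $[0,k]$, the sequence $\phi$ is nondecreasing and lies in $[0,(k+1)\Lambda]$. It then decreases to $-k\Lambda$, which it reaches by phase $P/2$. On $[P-k,P]$, we have $\phi_\tau\ge-k\Lambda$, and each increment is $\Lambda+(1-\eta)(n_{\tau+1}-n_\tau)\ge0$.

Thus $\nabla\phi_\tau\le\delta/8$ for all $\tau$. Since also $\lambda_{\tau+1}-\lambda_\tau\le\delta/8$, we get $\nabla f_\tau\le\delta/4=\kappa H/4$.

*Verification of (T2).* We take $J$ as the origin of the phases. The recursion gives
$$-\delta\le v_0\le\dots\le v_J,\qquad v_J-v_{J+1}=(1-\delta)/\eta\in[(1-3\delta)H,\,H].$$
Also $|v_\tau|\le(k+1)\Lambda H\le PH/32$ for all $\tau$. If $P/2\le\tau<P$, then $v_\tau\le0\le v_J+H/4$. If $J<\tau<P/2$, then phase $\tau$ precedes $J$ by $j\ge P/2$ steps, and $v_\tau-v_J\le PH/16\le jH/4$.

Proposition 1 now applies. Undoing the rescaling proves part (1).

**Part (2).** Let $x=q+e$ with $\|e\|\le\epsilon$, and let $p=S(x)$. First-order optimality gives $x(a)-\langle p,x\rangle\le2\epsilon(p_a-\|p\|_2^2)$ for every $a$. Also $\langle p,e\rangle-e(a)\le2\epsilon(1-p_a)$. Adding the two inequalities,
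$$\max_aq(a)-\langle S(x),q\rangle\le2\epsilon(1-\|p\|_2^2)\le\epsilon_A.\tag{4}$$

For any distribution $p$, the definition of $K$ gives
$$\langle K(p,x),q\rangle\ge\langle p,q\rangle,\qquad\max_aq(a)-\langle K(p,x),q\rangle\le4\epsilon.$$
So $G_k$ has defect at most $4\epsilon$. Now take $t\ge1$ and $q=Q^{\pi_t}(s)$. The $k-1$ components that continue from $\pi_t$ to $\pi_{t+1}$ lose no value against $q$. By (4),
$$\langle\pi_t(s)-\pi_{t+1}(s),q\rangle\le\tfrac1k\langle p_{t-k,t-1}-p_{t,t},q\rangle\le\epsilon_A/k .$$
Lemma 1 completes the proof. ∎

### 4.3 Proof of Theorem 2

Let $\beta=\sum_j\beta_j$. If $\beta=0$, the policy is always uniform and $F=\infty$. Otherwise put $\psi(z)=1/(1+e^z)$ and
$$d=2\epsilon+1/\beta,\qquad\chi=d\,[\psi(1)-\psi(1+4\beta\epsilon)],\qquad D=\gamma\chi H/(2k).$$
If $\beta\epsilon\ge1/4$, then $\chi\ge2\epsilon[\psi(1)-\psi(2)]$. Otherwise $\chi\ge4\epsilon|\psi'(2)|$. In both cases $\chi\ge\epsilon/4$, so $D\ge3\epsilon H/(32k)$. It suffices to prove that $F\ge DH/(20\log(24k))$.

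Suppose first that $\beta D<4\log(24k)$. A single state with rewards $0$ and $-1/\beta$ gives error $\gamma\psi(1)H/\beta\ge H/(5\beta)$, which is enough. So assume that $\beta D\ge4\log(24k)$.

Let $P=6k$, and take states $x_i,y_i$ for $i\in\mathbb Z_P$, with phase $t-i$ at time $t$. At $x_i$, both actions stay at $x_i$, with rewards $0$ and $-d$. The critic reports their gap as $d+2\epsilon$ in phases $-3k,\dots,-1$, and as $d-2\epsilon$ in phases $0,\dots,3k-1$. Initialize these states according to the same periodic pattern.

The probability of the bad action is then $\psi(1+4\beta\epsilon)$ in phases $-2k,\dots,0$. It is $\psi(1)$ in phases $k,\dots,3k$, and lies between these two values otherwise.

At $y_i$, the critic is exact. Move has reward $D/2$ and leads to $y_{i-1}$. Exit leads to $x_{i-j}$, with $j$ uniform on $\{1-k,\dots,k\}$. Choose the exit reward so that its $Q$-value $b_\tau$ satisfies $b_k=0$. Telescoping the moving average gives
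$$b_\tau=(k-\tau)D\quad(0\le\tau\le k),\qquad b_\tau\le2kD\quad\text{for all }\tau.$$
Let $\pi_0$ always exit, and let the initial critics at the $y_i$ favor exit by $D/4$.

We claim that at every time, the ring state in phase $k$ moves with probability at most $p=1/(24k)$. Suppose this holds up to time $t$. Let $w_\tau$ be the positive part of $V^{\pi_t}$ at the ring state in phase $\tau$. Then
$$w_\tau\le\max\{b_\tau,\,D/2+w_{\tau+1}\}.$$
Iterating around the ring gives $w_k\le p(D/2+w_{k+1})\le p(5kD+w_k)$, so $w_k\le D/4$.

Backward induction on $\tau=k-1,\dots,0$ shows that move has $Q$-value at most $b_\tau-D/4$, and that $w_\tau\le b_\tau$. The same holds at all earlier times. Consequently, all $k$ stored critics favor exit by at least $D/4$ at the state entering phase $k$. That state moves with probability at most $e^{-\beta D/4}\le p$, which proves the claim.

In phase $k-1$, move has $Q$-value at most $D$, whereas always moving earns $DH/2$. Since $H\ge4$, the error is at least $DH/4$. ∎

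### 4.4 Proof of Theorem 3 and Corollary 1

A fixed bias $e$ turns $G$ into the rule $g=G(\cdot+e)$ with an exact critic. Write $\operatorname{def}(q)=\max_aq(a)-\langle g(q),q\rangle$. By enlarging $C$, we may assume throughout that $H$ exceeds any given absolute constant.

**Proposition 2.** *Let $g$ be memoryless. Suppose that $\ell=\operatorname{def}(q^*)>0$ and $\operatorname{sp}(q^*)\le B\le8\ell H$. Put $h=\max_aq^*(a)$, and assume that*
$$\operatorname{def}(q)\le4\ell\max\{1,\operatorname{sp}(q)/B\}^{1/2}\qquad\text{whenever }\|q-h\mathbf 1\|\le\ell H^{11}.\tag{5}$$
*Then there is an MDP, with rewards within $\ell H^{11}$ of $(1-\gamma)h$, on which the exact run from the uniform policy has error at least $(1-CH^{-1/15})\ell H^2$ for all $t\ge1$.*

*Proof.* Shift and rescale so that $h=0$ and $\ell=1$. Then $1\le B\le8H$, and $d=-q^*$ is nonnegative with minimum zero. By (5), if $\|q\|\le H^{11}$ and $q$ takes two values $z\ge1$ apart, then
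$$g(q)\text{ gives the lower value probability at most }4/\sqrt z.\tag{6}$$

Take $\delta=17H^{-1/15}$ and $P=\lceil4096/\delta^3\rceil+2$. Then $64P^2\le\delta^{3/2}H^{1/2}$. This gives the required bound on $P$ and, by (6), Condition 1.

**Step One: The trap.** Let $X$ be a single state, with self-loop weight $1-\eta-\kappa d(a)\ge0$ under action $a$. Then $c(a)=\kappa(1+d(a))$. Set $q_0=-d$. For $\tau=1,\dots,P-1$, define successively
$$u_\tau=\langle g(q_{\tau-1}),d\rangle,\qquad\mu_\tau=1+\frac{(\tau-1)\delta}4,\qquad\lambda_\tau=\frac{\mu_\tau\eta}{\eta+\kappa u_\tau},$$
$$v_\tau=-\lambda_\tau u_\tau/\eta,\qquad q_\tau=(1-\eta)v_\tau\mathbf 1-\lambda_\tau d.$$
Finally, let $u_0=\langle g(q_{P-1}),d\rangle$ and $v_0=-u_0$. Then $v_\tau=\langle g(q_{\tau-1}),q_\tau\rangle$ in every phase, as Definition 2 requires.

We have $u_1=1$. If $u_\tau\le8$, then $\mu_\tau/2\le\lambda_\tau\le\mu_\tau\le P/16$. It follows that $-PH/2\le v_\tau\le0$ and $\|q_\tau\|\le PH\le H^2/2$. Then (5) gives
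$$u_{\tau+1}\le4\max\{1,\lambda_\tau\}^{1/2}/\lambda_\tau\le8/\sqrt{\mu_\tau}.$$
By induction, these bounds hold for $1\le\tau<P$. In particular, $u_0\le8/\sqrt{\mu_{P-1}}\le\delta/4$.

The residuals are $f_\tau(a)=-\mu_\tau d(a)$ for $1\le\tau<P$, and $f_0(a)\in[-d(a),-d(a)+u_0]$. Thus $\nabla f_\tau(a)\le\delta(1+d(a))/4$, which is (T1). Since $v_0=-u_0$ and $v_1=-H/(1+3\delta)$, (T2) holds as well.

Proposition 1 gives an MDP with rewards $r$, weights $\widetilde W$, and a periodic run. Denote the value functions of that run by $\bar Q_t$ and $\bar V_t$. They satisfy $\|\bar Q_t\|\le H^2/2$, and hence $\|r\|\le H^2$.

**Step Two: Reaching the cycle from the uniform policy.** Put $N=H^{10}$, and add two states $z_0,z_1$.

At $z_0$, all actions lead to $\bot$. Action 1 has reward $0$ and the others have reward $-4N$. Then $V^{\pi_0}(z_0)\in[-4N,-2N]$. By (5), for $t\ge1$ the value $V^{\pi_t}(z_0)$ is a constant $c_0\in[-8\sqrt N,0]$.

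At $z_1$, action 1 leads to $z_0$ with reward $0$. The other actions lead to $\bot$ with reward $-N$. By (6), $V^{\pi_1}(z_1)\le-3N/4$. By (5), for $t\ge2$ the value $V^{\pi_t}(z_1)$ is a constant $c_1\in[-12\sqrt N,0]$. Hence
$$c_0-V^{\pi_0}(z_0)\ge N,\qquad c_1-V^{\pi_1}(z_1)\ge N/2,\qquad|c_1-V^{\pi_0}(z_1)|\le4N.$$

For each old pair $(s,a)$ with $s\ne\bot$, redirect weights $\alpha_0(s,a)$ and $\alpha_1(s,a)$ from $\bot$ to $z_0$ and $z_1$. Subtract $\alpha_0c_0+\alpha_1c_1$ from its reward. Its Bellman equation becomes
$$Q^{\pi_t}(s,a)=r(s,a)+\sum_{s'\ne\bot}\widetilde W(s,a,s')V^{\pi_t}(s')-\sum_{i=0}^1\alpha_i(s,a)\big(c_i-V^{\pi_t}(z_i)\big).\tag{7}$$
The last sum vanishes for $t\ge2$. It therefore suffices to arrange that $Q^{\pi_1}=\bar Q_1$ on the old states.

Let $a_s$ maximize $\bar Q_1(s)$, and define
$$Q^\circ(s,a)=-H^9-H^7\mathbf 1\{a\ne a_s\},\qquad U(s)=\langle g(Q^\circ(s)),\bar Q_1(s)\rangle,$$
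$$\xi(s,a)=\sum_{s'\neq\bot}\widetilde W(s,a,s')\big(U(s')-\bar V_1(s')\big).$$
By (6), $U(s)\ge\max_a\bar Q_1(s,a)-4H^{-3/2}$. By (2) with $j=P-1$, the state $y_0$ satisfies $\max_a\bar Q_1(y_0,a)-\bar V_1(y_0)\ge H/4$. Every pair has weight at least $\kappa/(2P)$ on $y_0$, so
$$0\le\frac{\delta}{8P}-4H^{-3/2}\le\xi(s,a)\le H^2 .$$
Set $\alpha_1=\xi/(c_1-V^{\pi_1}(z_1))$, which lies in $[0,2H^{-8}]$. If $\pi_1=g(Q^\circ)$, then $\bar Q_1$ solves (7) at $t=1$.

Finally, choose $\alpha_0$ so that $Q^\circ$ solves (7) at $t=0$ under the uniform policy. The weights in the first sum of (7) total $1-(1+\delta)/H$. The requirement is therefore
$$\alpha_0\,\big(c_0-V^{\pi_0}(z_0)\big)=(1+\delta)H^8+\theta,\qquad\text{where }|\theta|\le2H^7.$$
So $0\le\alpha_0\le2H^{-2}$. Since $\alpha_0+\alpha_1\le\kappa$, the redirection is valid.

All rewards have absolute value at most $H^{11}$. The policy that always moves, and uses the limiting distributions at $z_0$ and $z_1$, has the same value on the ring as before. The error bound of Proposition 1 thus holds for all $t\ge1$. ∎

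**A chain for large defects.** Given $q$, put $v=\langle g(q),q\rangle$. Let $x_0$ be absorbing with reward $(1-\gamma)v$. For $1\le j\le n$, let action $a$ at $x_j$ have reward $q(a)-\gamma v$ and lead to $x_{j-1}$. By induction, $Q^{\pi_t}(x_j)=q$ for $t\ge j-1$, whatever $\pi_0$ is. Hence, for $t\ge n$,
$$\|Q^*-Q^{\pi_t}\|\ge\gamma(1-\gamma^{n-1})H\operatorname{def}(q).\tag{8}$$

**Proof of Theorem 3 (1).** Lemma 1 gives the upper bound and settles the case $\Delta_\epsilon(G)=0$. If $\Delta_\epsilon(G)=\infty$, then (8) gives $F=\infty$.

Otherwise, choose $e$ and $q^*$ so that $\ell=\operatorname{def}(q^*)\ge\Delta_\epsilon(G)/2$, and put $B=\operatorname{sp}(q^*)$. Proposition 2 applies for all large $H$. Letting $\ell$ approach $\Delta_\epsilon(G)$ proves the claim. ∎

**Proof of Theorem 3 (2).** After a shift, the allowed rewards are $[-1/2,1/2]$. As in (3), choose $e\in\{-\epsilon,\epsilon\}^A$ so that $g=G(\cdot+e)$ has $\operatorname{def}(-e)\ge\epsilon_A$.

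If some $q$ with $\|q\|\le1/4$ has $\operatorname{def}(q)>4\epsilon H$, then (8) with large $n$ gives error at least $2\epsilon H^2$. So assume there is no such $q$. We look for a scale at which (5) holds.

Put $n=\lceil\log_2(4H)\rceil$ and $R_j=4j\epsilon H^{12}$, so that $R_{n+1}\le1/4$. Define
$$\operatorname{score}(q)=\frac{\operatorname{def}(q)}{\sqrt{\max\{\operatorname{sp}(q),2\epsilon\}}},\qquad M_j=\sup_{\|q\|\le R_j}\operatorname{score}(q),\qquad s_0=\frac{\epsilon_A}{\sqrt{2\epsilon}}.$$
Then $s_0\le\operatorname{score}(-e)\le M_1\le\dots\le M_{n+1}\le4Hs_0$. Hence $M_{j+1}\le2M_j$ for some $j\le n$.

Choose $q^*$ with $\|q^*\|\le R_j$ and score at least $\max\{M_j/2,s_0\}$. Let $\ell=\operatorname{def}(q^*)\le4\epsilon H$ and $B=\max\{\operatorname{sp}(q^*),2\epsilon\}$. From $\ell/\sqrt B\ge s_0$, we obtain
$$\ell\ge\epsilon_A,\qquad B\le2\ell^2/\epsilon\le8\ell H.$$

Every $q$ in (5) has norm at most $R_{j+1}$, and hence score at most $2M_j\le4\ell/\sqrt B$. This proves (5). Proposition 2 gives the result, with rewards of absolute value at most $R_{j+1}\le1/4$. ∎

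**Proof of Corollary 1.** Write $z_a=\beta(\max_{a'}q(a')-q(a))$. The inequality $\operatorname{def}(q)\le L/\beta$ is equivalent to $\sum_ae^{-z_a}(z_a-L)\le0$.

One maximizing action contributes $-L$ to this sum. Each other action contributes at most $e^{-L-1}=L/(A-1)$, with equality at $z_a=L+1$. So the defect equals $\ell=L/\beta$. It is attained with $B=(L+1)/\beta\le5\ell$, since $L\ge1/4$.

Proposition 2 with $h=H/2$ gives the lower bound. The upper bounds follow from Lemma 1, with $\alpha'=0$ at a fixed point. ∎

## 5 Conclusion

For approximately greedy rules, a fixed window of critics cannot replace an actor. A window of length $k$ divides the optimal $(1-\gamma)^{-2}$ floor by exactly $k$. With a single critic, the standard API bound is asymptotically exact for every rule.

Our results concern time-invariant rules applied state by state to an unregularized critic with worst-case errors. For $k\ge2$, the lower bounds also choose the initial data. We have not settled time-varying rules, general rules of infinite defect with $k\ge2$, or the sharp constant beyond $k=o(H^{1/5})$.

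## References

Asadi, K. and Littman, M. L. (2017). An alternative softmax operator for reinforcement learning. *ICML*.

Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Chen, Z. and Maguluri, S. T. (2022). An approximate policy iteration viewpoint of actor-critic algorithms. arXiv:2208.03247.

Davey, A., Shilova, A., Driss, B., and Akrour, R. (2025). StaQ: a finite memory approach to discrete action policy mirror descent. arXiv:2506.13862.

Johnson, E., Pike-Burke, C., and Rebeschini, P. (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Martins, A. and Astudillo, R. (2016). From softmax to sparsemax: a sparse model of attention and multi-label classification. *ICML*.

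Nanda, P. and Chen, Z. (2026). Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671.

Pan, L., Cai, Q., Meng, Q., Chen, W., Huang, L., and Liu, T.-Y. (2020). Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926.

Perkins, T. J. and Precup, D. (2002). A convergent form of approximate policy iteration. *NeurIPS*.

Russo, D. (2020). Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.

Scherrer, B. (2014). Approximate policy iteration schemes: a comparison. *ICML*.

Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.

Weisz, G., György, A., Kozuno, T., and Szepesvári, C. (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. arXiv:2210.15755.

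## Appendix A: Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1

Let $T_\pi$ and $T$ be the Bellman evaluation and optimality operators on state values, and write $V_t=V^{\pi_t}$. The second hypothesis says that $T_{\pi_{t+1}}V_t\ge V_t-\alpha'\mathbf 1$. Iterating $T_{\pi_{t+1}}$ gives $V_{t+1}\ge V_t-\alpha'H\mathbf 1$. By the first hypothesis,
$$V_{t+1}=T_{\pi_{t+1}}V_{t+1}\ge TV_t-(\alpha+\gamma\alpha'H)\mathbf 1 .$$
Hence $\|V^*-V_{t+1}\|\le\gamma\|V^*-V_t\|+\alpha+\gamma\alpha'H$. The bound follows because $\|Q^*-Q^{\pi_t}\|\le\gamma\|V^*-V_t\|$.

For the last claim, take $\alpha=\alpha'=\Delta_\epsilon(G)$ and use $1+\gamma H=H$. ∎

### A.2 Proof of Lemma 2

The vector $x=(2/c)\nabla f$ has sum zero and entries at most $H/2$. Let $y^{i}$ be the cyclic shift of $\nabla w$ whose exceptional coordinate is $i$. It has sum zero, and its other entries are at least $H/2$.

Given $\theta\in\mathbb R^P$, let $i$ minimize $\theta_i$. Then
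$$\langle\theta,x\rangle=\sum_{\tau\ne i}(\theta_\tau-\theta_i)x_\tau\le\sum_{\tau\ne i}(\theta_\tau-\theta_i)y^{i}_\tau=\langle\theta,y^{i}\rangle .$$
By the separation theorem, $x$ is a convex combination of the $y^i$. So $f$ equals a constant plus a nonnegative combination of shifts of $w$ with total weight $c/2$. Adding $c/(2P)$ to every weight changes only the constant. ∎

### A.3 Verification of Example 1

We first take $\beta=1$. The states are $x_0,x_1,y,\bot$.

At $x_i$, action 1 has reward $0$ and self-loop weight $1-20/H$. The other 99 actions have reward $-1$ and self-loop weight $\gamma$. If these 99 actions have total probability $p$, then
$$V(x_i)=-\frac{pH}{20-19p},\qquad Q(x_i,1)-Q(x_i,2)=\frac{20}{20-19p}.$$
Their next total probability is $p'=99/(99+e^{20/(20-19p)})$.

Call $x_i$ *low* if $p\ge0.95$, and *high* if $p\le0.05$. The formula for $p'$ shows that low and high alternate. A low state has value at most $-0.48H$, and a high state has value at least $-0.01H$. Start with $x_0$ low and $x_1$ high.

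At $y$, action 1 stays at $y$ with reward $H/4$. Action 2 leads to $x_0$ and the remaining actions lead to $x_1$, all with reward $0$. Start with action 2.

Suppose that $\pi_t$ goes from $y$ to the low state with probability at least $0.99$. Then $V^{\pi_t}(y)\le-0.46H$, and so $Q^{\pi_t}(y,1)\le-0.2H$. The actions leading to the high state are therefore best by at least $0.19H\ge19$. They receive total probability at least $1-99e^{-19}>0.99$ under $\pi_{t+1}$, by which time that state is low.

By induction, $Q^{\pi_t}(y,1)<0$ for all $t$, whereas $Q^*(y,1)=H^2/4$. For $\beta\ge H$, replace each reward $r$ by $(r+1)/\beta\in[0,1]$. This leaves the policies unchanged and divides the error by $\beta$. ∎
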